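# The Generalized Minimum Spanning Tree Problem with Random Costs and Large Clusters: Integrality Gap and Size of Branch-and-Cut Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article analyzes the cluster subpacking relaxation of the Generalized Minimum Spanning Tree Problem on complete instances with $m$ clusters of equal size $\rho$ and independent costs uniform on $[0,1]$. Let $\rho\to\infty$. If $m=o(\ln\rho)$, the relaxation is asymptotically exact. If $m/\ln\rho\to\infty$, its value is asymptotic to $1/(4\rho)$, and is asymptotically at most $\mathrm e/4\approx68\%$ of the optimum. This remains true after adding all Hammock, Odd Cycle, Odd Clique-Matching and Odd Hole inequalities, and all valid inequalities on a bounded number of clusters. In the same range, the stable set polytope of the conflict graph, with the cardinality equation alone, yields at least $(1-o(1))/(\mathrm e\rho)$. For every sufficiently large fixed $\rho$, branch-and-cut with the above cuts and with branching on clusters needs a number of nodes exponential in $m$. All statements hold with probability tending to one.

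**Key words:** generalized minimum spanning tree problem, random costs, integrality gap, conflict graph, branch-and-cut algorithm.

## 1 Introduction

This article examines the strength of linear programming bounds for the *Generalized Minimum Spanning Tree Problem* (GMSTP) under random costs. An instance is a graph $G=(V,E)$ with edge costs $c_e$ and a partition of $V$ into clusters $V_k$, $k\in K$. One seeks a cheapest tree having exactly one vertex in each cluster.

The problem is due to Myung, Lee and Tcha [12]. Feremans, Labbé and Laporte [7] start from the Undirected Cluster Subpacking Formulation, derive four families of valid inequalities, and design a branch-and-cut algorithm. With uniform random costs, they report a root bound equal to 100.0% of the optimum in 26 of their 28 size classes. We ask whether this exactness persists on large instances and, if it does not, which constraints are missing. We know of no earlier probabilistic analysis of this relaxation.

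Related results exist for other models. For metric costs and clusters of size at most $\rho$, Pop, Kern and Still [14] obtain a worst-case approximation ratio of $2\rho$. For singleton clusters, Frieze [8] shows that the random optimum tends to $\zeta(3)$. For the random Euclidean Traveling Salesman Problem, Frieze and Pegden [9] prove that the subtour bound has a positive asymptotic gap, and Pegden and Sevekari [13] extend this to combs of bounded size. Both articles deduce search trees of size $\exp(n/\mathrm{polylog}\,n)$, and we follow them in passing from a gap to a bound on tree size.

We take $m$ clusters of equal size $\rho\to\infty$ and independent uniform costs. The answer then changes when $m$ is of order $\ln\rho$.

- For $m=o(\ln\rho)$ the relaxation is asymptotically exact (Proposition 2). For $m^2\ln m=o(\ln\rho)$ its optimal solution is integral (Proposition 1).
- A constant gap is present once $m\ge2.6\ln\rho$. For $m/\ln\rho\to\infty$ the bound is asymptotic to $1/(4\rho)$, with or without the cuts of [7], whatever their size (Proposition 3).
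- For $m/\ln\rho\to\infty$, the full stable set relaxation of the conflict graph of [7] is asymptotically stronger by a factor of at least $4/\mathrm e$, although it ignores connectivity (Proposition 4).

For large fixed $\rho$ and $m\to\infty$, we also show that the algorithm of [7] generates exponentially many nodes (Proposition 5). These results are asymptotic and do not cover the sizes tested in [7], where $\rho\le12$.

One of our tools is a recursion introduced by Aldous [1] for light trees in graphs without clusters. Its threshold was estimated by simulation at about 0.263 (see [2]). The auxiliary Lemma 3, which gives $1/4$, adapts generating function arguments from Collet et al. [5], from the Derrida–Retaux model [4, 6], and from parking on trees [3].

Section 2 recalls the model and Section 3 collects preliminary results. Instances with few and with many clusters are treated in Sections 4 and 5. Section 6 deals with branch-and-cut, and Section 7 concludes.

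## 2 Model and valid inequalities

Throughout, $G$ is the complete $m$-partite graph with $m=|K|\ge2$ clusters of size $\rho$, and $n=m\rho$. The cluster containing $v$ is $V_{h(v)}$. We write $E(S)$ for the edges inside $S$, $E(S:S')$ for those between $S$ and $S'$, and $x(F)$, $y(S)$ for sums of coordinates.

### 2.1 Undirected Cluster Subpacking Formulation

The linear relaxation minimizes $cx$ over the vectors $x,y\ge0$ satisfying

$$y(V_k)=1\qquad(k\in K),\tag{1}$$
$$x(E)=m-1,\tag{2}$$
$$x(E(S))\le y(S)-1\qquad(S\subseteq V\text{ containing a cluster}).\tag{3}$$

Its value is $z_{LP}$, and the GMSTP optimum is $z^*$. Applying (3) to $S\cup V_k$ gives

$$x(E(S))\le y(S)-y(S\cap V_k)\qquad(S\subseteq V,\ k\in K).\tag{4}$$

In particular, $x_{uv}\le y_u$.

### 2.2 Valid inequalities

Two edges are *in conflict* if they meet some cluster in different vertices. The *conflict graph* $G_C$ has vertex set $E$ and joins such pairs. The following families come from [7].

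1. *Hammock inequalities.* Let $h(u)\ne h(v)$ and $Z=(V_{h(u)}\cup V_{h(v)})\setminus\{u,v\}$, and let $Z'$ be a union of $q\ge2$ other clusters. Then
$$(q-1)x_{uv}+y_u+y_v+x(E(Z)\cup E(Z:Z'))\le q+1.\tag{5}$$
2. *Odd Cycle inequalities.* Take an odd number $q\ge3$ of clusters in cyclic order, each split into parts $V_k^1,V_k^2$. Then $\sum_kx(E(V_k^1:V_{k+1}^2))\le(q-1)/2$.
3. *Odd Clique-Matching inequalities.* Take $U\subseteq K$ of odd size, and split each $V_k$, $k\in U$, into parts $V_k^l$, $l\in U\setminus\{k\}$. Then $\sum_{\{k,l\}\subseteq U}x(E(V_k^l:V_l^k))\le(|U|-1)/2$.
4. *Odd Hole inequalities.* If $F$ induces a cycle of odd length $q$ in $G_C$, then $x(F)\le(q-1)/2$.

A valid inequality for the GMSTP is *$r$-local* if all its nonzero coefficients lie on vertices and edges inside a union of at most $r$ clusters. For fixed $r\ge2$, let $z_r$ be the value of the relaxation strengthened by the four families and by all $r$-local inequalities. Thus $z_{LP}\le z_r\le z^*$.

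Let $z_C$ be the minimum of $cx$ over the points of the stable set polytope of $G_C$ that satisfy (2). This is another lower bound on $z^*$.

### 2.3 Random instances

The costs $c_e$ are independent and uniform on $[0,1]$, and *whp* means with probability tending to one. We call $w_e=nc_e$ the *weight* of $e$, and put

$$\ell=m-1,\qquad L=\ell\,n^{-1/\ell}/\mathrm e .$$

A given set of $s$ edges weighs at most $t$ with probability at most $(t/n)^s/s!$, with equality if $t\le n$. By Cayley's formula, the expected number of subtrees of $G$ with $s$ edges and weight at most $t$ is therefore at most

$$\frac{n^{s+1}}{(s+1)!}(s+1)^{s-1}\frac{(t/n)^s}{s!}\le n\,\mathrm e^{s+1}\Big(\frac{\mathrm et}{s}\Big)^s.\tag{6}$$

## 3 Preliminary results

We first estimate $z^*$. We then represent a fractional solution by a random tree, and bound the weights of such trees.

### 3.1 The optimal value

**Lemma 1.** *For $0<t\le n$, let $N(t)=\rho t^\ell/(m\,\ell!)$.*

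1. *We have $\mathbb P(nz^*\le t)\le N(t)$. If $\rho\ge m$, then $\mathbb P(nz^*>t)\le\mathrm e^{4t}/N(t)$.*
2. *If $m\to\infty$, then whp $(1-o(1))L\le nz^*\le(\zeta(3)+o(1))m$.*
3. *If $m\to\infty$ and $m=o(\ln\rho)$, then $nz^*/L\to1$ in probability.*

**Proof.** There are $\rho^mm^{m-2}=n^\ell\rho/m$ feasible solutions, so the number of those weighing at most $t$ has mean $N(t)$.

Consider a subforest of a solution with $\ell-i\ge1$ edges, whose nontrivial components have $a_1,a_2,\dots$ vertices. By Cayley's formula for trees containing a forest, it lies in a fraction $n^{-(\ell-i)}\prod_j(a_j/\rho)$ of all solutions. If $\rho\ge m$, this amounts to at most $n^i$ solutions. Two solutions sharing exactly $\ell-i$ edges both weigh at most $t$ with probability

$$n^{-\ell-i}\int_0^t\frac{s^{\ell-i-1}}{(\ell-i-1)!}\Big(\frac{(t-s)^i}{i!}\Big)^2ds=\binom{2i}{i}\frac{(t/n)^{\ell+i}}{(\ell+i)!}.$$

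The variance is thus at most $\frac\rho m\sum_i\binom\ell i4^it^{\ell+i}/(\ell+i)!\le N(t)\mathrm e^{4t}$. The inequalities of Markov and Chebyshev give part 1.

When $m\to\infty$ we have $N(t)=(t/L)^\ell\mathrm e^{o(m)}$. This gives the lower bound in part 2. It also gives part 3, where $L=o(m)$.

For the upper bound in part 2, grow a tree from any vertex by repeatedly adding the cheapest edge to an unreached cluster. When a vertex is added, its cheapest costs to the unreached clusters are fresh independent minima of $\rho$ uniform variables. The process is therefore Prim's algorithm on a complete graph with $m$ vertices, whose independent costs are dominated by exponentials of mean $1/\rho$. For exponentials of mean one, the minimum spanning tree cost tends to $\zeta(3)$ in probability [8]. □

### 3.2 Fractional solutions as random trees

**Definition 1.** An *immersed tree* is a finite tree $T$ with a homomorphism to $G$ that is injective on the neighbours of each node. Its edges inherit the weights of their images. For $\lambda>0$, the *gain* of a weighted graph $H$ is $\gamma_\lambda(H)=\lambda|E(H)|-w(H)$.

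The next lemma combines the top-down rounding of Garg, Konjevod and Ravi [10] with the idea of reading fractional points on graph covers (Vontobel and Koetter [15]).

**Lemma 2.** *If $x,y\ge0$ satisfy (1)–(3), there is a random immersed tree in which the expected number of preimages is $y_v$ for each vertex $v$ and $x_e$ for each edge $e$.*

**Proof.** Put $\pi_u=y_u$ on $V_1$ and $\pi_u=0$ elsewhere. By (2), by (4) for $k=1$, and by the supply-demand theorem, there are numbers $a_{uv}\ge0$ with

$$a_{uv}+a_{vu}=x_{uv},\qquad\pi_u+\sum_va_{uv}=y_u.$$

Call $(u,v)$ an arc if $a_{uv}>0$. For an arc $(t,u)$, let $p_{tu}=a_{tu}/(y_u-a_{ut})$. This is at most 1 because $x_{ut}\le y_u$.

Give the root the image $u$ with probability $\pi_u$. Consider a node with image $u$. Independently for each arc $(t,u)$ such that $t$ is not the image of its parent, give it a child with image $t$ with probability $p_{tu}$.

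Let $\bar a_{tu}$ be the expected number of nodes with image $t$ whose parent has image $u$. Then $\bar a$ is the least nonnegative solution of

$$\bar a_{tu}=p_{tu}\Big(\pi_u+\sum_{v\ne t}\bar a_{uv}\Big).\tag{7}$$

Since $a$ also solves (7), we have $\bar a\le a$, and the tree is almost surely finite. It remains to prove $\bar a=a$.

Suppose the minimum of $\bar a_{tu}/a_{tu}$ over the arcs is below 1, and let $(t,u)$ attain it. Compare (7) for $a$ and for $\bar a$. We find that $\pi_u=0$, that $(t,u)$ has a *successor*, meaning an arc $(u,v)$ with $v\ne t$, and that all its successors attain the minimum.

Take a terminal strong component of the successor relation on the minimizing arcs, and let $S$ be the set of its heads. Its tails also lie in $S$. Hence every $u\in S$ has $\pi_u=0$, and all arcs leaving $u$ end in $S$. It follows that $x(E(S))\ge y(S)>0$, which contradicts (4). □

### 3.3 Gains of immersed trees

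In the *Poisson weighted infinite tree* (PWIT), the edges from each node to its children have weights $\xi_1<\xi_2<\cdots$ given by an independent Poisson process of rate one. Let $Y$ be the supremum of $\gamma_\lambda$ over the finite subtrees containing the root. Put $X=\lambda+Y$ and $\psi(\theta)=\mathbb E\,\mathrm e^{\theta X}/\theta$.

**Lemma 3.**

1. *If $\theta>0$ and $\lambda<1/\theta-1/\theta^2$, then $\psi(\theta)<1$ and $\psi(\theta)\le\mathrm e/\theta$.*
2. *If $\lambda>1/4$, then $Y=\infty$ almost surely.*

**Proof.** Define $Y_d,X_d,\psi_d$ in the same way using subtrees of depth at most $d$. Then $Y_0=0$ and $Y_d\uparrow Y$. Aldous's recursion reads $Y_{d+1}=\sum_i(X_d^{(i)}-\xi_i)^+$, with independent copies $X_d^{(i)}$. Campbell's formula gives $\ln\mathbb E\,\mathrm e^{\theta Y_{d+1}}=\mathbb E\int_0^{X_d}(\mathrm e^{\theta t}-1)\,dt$, that is,

$$\ln\psi_{d+1}=\psi_d+g-\mathbb EX_d,\qquad g(\theta)=\lambda\theta-\ln\theta-1/\theta.\tag{8}$$

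All these quantities are finite by induction. Note that $g'(\theta)=\lambda-1/\theta+1/\theta^2\ge\lambda-1/4$.

1. Here $g'(\theta)<0$, and $\psi_0'(\theta)<0$ because $\lambda<1/\theta$. Differentiating (8) gives $\psi_{d+1}'/\psi_{d+1}=\psi_d'+g'$. Hence, for all $d$,
$$\theta^2\psi_d'(\theta)=\mathbb E\big[(\theta X_d-1)\mathrm e^{\theta X_d}\big]<0.$$
Since $\mathrm e^t\le\mathrm e+(t-1)\mathrm e^t$, we get $\psi_d(\theta)\le\mathrm e/\theta$. By monotone convergence, $\psi_d(\theta)\to\psi(\theta)$ and $\psi_d'(\theta)$ has a finite limit $b\le0$. Then $b\,(1/\psi(\theta)-1)=g'(\theta)<0$, so $\psi(\theta)<1$.

2. The recursion also holds for $Y$. If $\mathbb EX=\infty$, infinitely many of its terms exceed 1 and we are done. Suppose that $a=\mathbb EX<\infty$. Wherever it is finite, $\Phi(\theta)=\mathbb E\,\mathrm e^{\theta X}$ satisfies
$$\theta\ln\Phi=\lambda\theta^2+\Phi-1-a\theta.\tag{9}$$
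Let $\theta^*\ge0$ be the supremum of the $t$ such that $\theta<\Phi(\theta)<\infty$ on $[0,t]$. On $(0,\theta^*)$ we have $\psi>1$ and $g-a=\ln\psi-\psi\le-1$, so $\theta^*$ is finite. On the same interval,
$$(-\psi'/\psi)(\psi-1)=g'\ge\lambda-1/4,\qquad-\psi'/\psi\le1/\theta.$$
Thus $\psi$ decreases and $\psi-1\ge(\lambda-1/4)\theta$. It follows that $\theta^*<\Phi(\theta^*)<\infty$, which is also true if $\theta^*=0$.

   The implicit function theorem, applied to (9), now continues $\Phi$ analytically across $\theta^*$. The abscissa of convergence of the Laplace transform of a positive measure is a singular point [16, Chapter II]. Hence $\Phi$ is finite and continuous slightly beyond $\theta^*$, contrary to the definition of $\theta^*$. □

An immersed tree may use a light part of $G$ many times. The next lemma shows that this brings no advantage once a few edges are deleted.

**Lemma 4.** *Fix $0<\lambda_0<1/4$ and let $n\to\infty$. There is a random set $D\subseteq E$ with $\mathbb E|D|\le d(\lambda_0)<\infty$, where $d(\lambda_0)\to0$ as $\lambda_0\to0$, such that whp the following hold for all $0<\lambda\le\lambda_0$.*

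1. *Every connected subgraph of $G-D$ with a cycle and at most $\ln^2n$ edges has $\gamma_\lambda\le0$.*
2. *The gain of a tree immersed in $G-D$ is at most $\frac12\ln n$, and at most the largest gain of a subtree of its image.*

**Proof.** Fix $\lambda_1$ with $\lambda_0<\lambda_1<\min(2\lambda_0,1/4)$, and let $A=\frac12\ln n$. In the first two steps, gains, $Y$ and $\psi$ refer to $\lambda_1$.

*Step 1 (Pendant forests).* For $C\subseteq V$, let $\Gamma(C)$ be the largest gain of a forest in which every component has exactly one vertex in $C$. It does not depend on the weights in $E(C)$. We claim that, for $\theta>0$,

$$\mathbb E\,\mathrm e^{\theta\Gamma(C)}\le(\mathbb E\,\mathrm e^{\theta Y})^{|C|}.\tag{10}$$

Form the rooted forest whose nodes are the paths of $G$ that start in $C$ and do not return to it. Each forest considered in $\Gamma(C)$ lifts to it, using at most one copy of each edge of $G$.

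As in McDiarmid [11], give the copies independent weights, treating one edge $e$ at a time. Given all other weights, the largest gain of a lift has the form $\max(a_0,\max_j(a_j-w_e))$, where $j$ runs over the copies of $e$. By considering the largest $a_j$, we see that it can only increase stochastically. Hence $\Gamma(C)$ is dominated by a sum of $|C|$ independent variables. Each is the largest gain of a rooted subtree in a finite tree with at most $n$ children per node and independent weights uniform on $[0,n]$.

Each such variable is below $Y$ in the increasing convex order, by induction on the height. Indeed, for i.i.d. $Z_i\ge0$ and increasing convex $f$, the map $j\mapsto\mathbb Ef(Z_1+\dots+Z_j)$ is increasing and convex. Jensen's inequality thus allows the number of children to be replaced by a Poisson variable of mean $n$. This produces the PWIT edges of weight at most $n$, and (10) follows.

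*Step 2 (Small subgraphs).* We construct $D$ so that whp every connected $H\subseteq G-D$ with at most $\ln^2n$ edges satisfies

$$\gamma_{\lambda_1}(H)\le A\,(|V(H)|-|E(H)|).\tag{11}$$

Lemma 3.1 applies to $\theta_2=1/(2\lambda_1)>2$ and to some $\theta_1<2$. By (10), some tree violates (11) with probability at most $\mathrm e\,n^{1-\theta_2/2}=o(1)$.

If $H$ has a cycle, delete leaves repeatedly. This gives a core $H_0$ with $v$ vertices and $v+j$ edges, where $j=|E(H)|-|V(H)|$. The gain of $H$ is at most $\gamma^+(H_0):=\gamma_{\lambda_1}(H_0)+\Gamma(V(H_0))$. For $\theta\in\{\theta_1,\theta_2\}$,

$$\mathbb E\,\mathrm e^{\theta\gamma^+(H_0)}\le(\mathbb E\,\mathrm e^{\theta Y})^v\Big(\frac{\mathrm e^{\theta\lambda_1}}{\theta n}\Big)^{v+j}\le\psi(\theta)^vn^{-v-j}.$$

A core is built from a cycle by adding $j$ walks, each running from an existing vertex through new vertices until it reaches a vertex already present. Specifying their ends and lengths shows that there are at most $n^vv^{3j}$ cores. Thus (11) fails for some $H$ with $j\ge1$ with probability at most

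$$\sum_{v\le\ln^2n}\ \sum_{j\ge1}\psi(\theta_1)^v\big(v^3n^{\theta_1/2-1}\big)^j=o(1).$$

To handle $j=0$, put into $D$ one edge of each cycle with $\gamma^+>0$. Then $\mathbb E|D|\le\sum_{v\ge3}\psi(\theta_2)^v$, where $\psi(\theta_2)<1$ and $\psi(\theta_2)\le4\mathrm e\lambda_0$.

*Step 3 (Immersed trees).* Let $\lambda\le\lambda_1$, and let $T$ be immersed in $G-D$ with at most $\ln^2n$ edges. Let $\gamma^*\in[0,A]$ be the largest gain of a subtree of its image.

By local injectivity, an edge has no more preimages than either of its ends. The vertices and edges with at least $i$ preimages therefore form a subgraph $H_i$. Every component $H$ of $H_i$ satisfies $\gamma_\lambda(H)\le\gamma^*(|V(H)|-|E(H)|)$, by definition if it is a tree and by (11) otherwise. Summing over the components and over $i$ gives $\gamma_\lambda(T)\le\gamma^*$.

A larger immersed tree can be split into edge-disjoint subtrees having between $\frac14\ln^2n$ and $\ln^2n$ edges. For $\lambda\le\lambda_0$, each has gain at most $A-\frac14(\lambda_1-\lambda_0)\ln^2n<0$. This proves part 2, and part 1 follows from (11). □

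## 4 Instances with few clusters

We begin with a range in which no branching is needed.

**Proposition 1 (Integrality).** *If $\rho\to\infty$ and $m^2\ln m=o(\ln\rho)$, then whp the optimal tree is the unique optimal solution of the linear relaxation.*

**Proof.** Let $t=m^3n^{-1/\ell+1/(2m^2)}$ and $\tau=mt$. Since $1/\ell\ge1/m+1/m^2$, we have $\tau=o(n^{-1/m})$. Moreover $N(t)\ge n^{\ell/(2m^2)}\to\infty$, so whp $nz^*\le t$ by Lemma 1.

Let $E_0$ consist of the edges of weight at most $\tau$. In expectation it contains at most $\sum_{v\ge3}\tau^v=o(1)$ cycles and at most $\mathrm e^{m+1}n\tau^m=o(1)$ trees with $m$ edges. Hence whp $(V,E_0)$ is a forest whose components have at most $m$ vertices.

Let $(x,y)$ be feasible and $\xi=x(E\setminus E_0)$. For a component $C$, put

$$d_C=y(C)-x(E_0\cap E(C)),\qquad s_C=md_C-y(C).$$

By (4), $y(C\cap V_k)\le d_C$ for all $k$, so $s_C\ge0$. By (1) and (2), $\sum_Cd_C=1+\xi$ and $\sum_Cs_C=m\xi$. Two cases arise.

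1. If $C$ misses a cluster, then $y(C)\le(m-1)d_C$, so $d_C-s_C\le0$.
2. Otherwise $C$ is a feasible tree. The numbers $d_C-x_e$ on its edges are nonnegative and sum to $s_C$, so each $x_e\ge d_C-s_C$.

In both cases the edges of $C$ contribute at least $nz^*(d_C-s_C)$ to $wx$. Therefore

$$wx\ge nz^*(1+\xi-m\xi)+\tau\xi\ge nz^*(1+\xi).$$

At an optimum, $\xi=0$ and all $s_C=0$, so $(x,y)$ is a convex combination of feasible trees. Their costs are almost surely distinct. □

Asymptotic exactness holds in the whole sublogarithmic range.

**Proposition 2 (Asymptotic exactness).** *If $\rho\to\infty$ and $m=o(\ln\rho)$, then $z_{LP}/z^*\to1$ in probability.*

**Proof.** By Proposition 1 and a passage to subsequences, we may assume that $m\to\infty$. By Lemma 1.3, it suffices to prove that whp $nz_{LP}\ge(1-o(1))L$. Let $\Lambda=(\ln n)/\ell\to\infty$, so that $L=\ell\mathrm e^{-\Lambda-1}$. Put

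$$B=\Lambda^2L,\qquad\lambda=\Lambda^4L/\ell\to0,\qquad\delta=\Lambda^{-1/2},\qquad\varphi(s)=sn^{-1/s}.$$

Fix a small $\varepsilon>0$. The proof has four steps.

*Step 1 (Properties of the instance).* Since $\lambda\to0$, the conclusions of Lemma 4 hold whp for this $\lambda$ with $D=\emptyset$. The following also hold whp, for some $\varepsilon'$ that tends to zero with $\varepsilon$.

- (a) Every subtree with $s\ge\ell/2$ edges weighs at least $\mathrm e^{-3}\varphi(s)$.
- (b) Every subtree with $s$ edges, $|s-\ell|\le\varepsilon\ell$, that meets at least $(1-4\varepsilon)m$ clusters weighs at least $(1-\varepsilon')\varphi(s)/\mathrm e$.

For (a), the bound (6) equals $\mathrm e^{1-s}$. For (b), it may be multiplied by the probability that $s+1$ independent uniform vertices meet at least $j=\lceil(1-4\varepsilon)m\rceil$ clusters. This probability is at most $\binom{s+1}j\binom mj\,j!/m^j$, which is at most $\mathrm e^{-(1-\varepsilon'/2)s}$ for a suitable $\varepsilon'$. The expected number of exceptions is then at most $\mathrm e^{1-\varepsilon's/2}$ for each $s$.

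We now fix an instance with these properties. By (a), subtrees with at least $(1+\delta)\ell$ edges have nonpositive gain. Lemma 4.2 then shows that an immersed tree $T$ with $s$ edges satisfies

$$s\le(1+\delta)\ell+w(T)/\lambda.\tag{12}$$

As $B/\lambda=\ell/\Lambda^2$, inequality (12) and Lemma 4.1 give two more properties.

- (c) An immersed tree of weight at most $3B$ has at most $(1+o(1))\ell$ edges.
- (d) A connected subgraph with a cycle, weight at most $3B$ and at most $4\ell$ edges has at most $3\ell/\Lambda^2$ edges.

*Step 2 (Regular trees).* Call an immersed tree *regular* if $w(T)\le B$ and $s\ge(1-\varepsilon)\ell$. Its image has no cycle, since otherwise (d) and Lemma 4.2 would give $s\le4\ell/\Lambda^2$. An immersion into a tree is injective, so regular trees are subtrees of $G$.

We may assume that $nz_{LP}\le L$. Let $T$ be the random tree of Lemma 2 for an optimal $(x,y)$. From now on, probabilities refer to $T$. We have $\mathbb Es=\ell$ and $\mathbb Ew(T)\le L$. Thus $\mathbb P(w(T)>B)\le\Lambda^{-2}$, and (12) gives $\mathbb E(\ell-s)^+=\mathbb E(s-\ell)^+=o(\ell)$. So $T$ is regular with probability $1-o(1)$.

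*Step 3 (Trees missing many clusters).* Call a regular tree *poor* if it meets fewer than $(1-4\varepsilon)m$ clusters, and *good* otherwise. Choose a maximal family $C_1,C_2,\dots$ of vertex-disjoint poor subtrees of $G$.

The preimage of $S_i=V(C_i)$ induces a subforest of $T$, with $\kappa_i$ components and $\nu_i$ nodes. By (4),

$$\mathbb E\kappa_i=y(S_i)-x(E(S_i))\ge\max_ky(S_i\cap V_k)\ge\frac{\mathbb E\nu_i}{(1-4\varepsilon)m}.$$

Let $\kappa=\sum\kappa_i$ and $\nu=\sum\nu_i$. The variable $Z=\kappa-\nu/((1-4\varepsilon)m)$ then has $\mathbb EZ\ge0$.

Any two of the $\kappa$ components are at weighted distance more than $B$ in $T$. Otherwise some path of weight at most $B$ joins two of them, lying over $C_i$ and $C_j$, and has no inner node in any of them. Consider the union of its image with $C_i$ and $C_j$. If $i\ne j$, a spanning tree of this union contradicts (c). If $i=j$, the image is a non-backtracking walk that leaves $C_i$ and returns, so the union has a cycle and contradicts (d).

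Consequently $\kappa\le1$ if $T$ is regular. In general, a tour around $T$ shows that $\kappa\le1+2w(T)/B$. Non-regular trees therefore contribute at most $o(1)$ to $\mathbb EZ$.

A regular tree meeting no $C_i$ has $Z=0$. If it meets some $C_i$, their union has at most $(1+o(1))\ell$ vertices by (c). Then $\nu\ge(1-3\varepsilon)m$ and $Z\le-\varepsilon$. Every poor tree meets some $C_i$, so $\mathbb P(T\text{ poor})=o(1)$.

*Step 4 (Averaging).* Let $\omega=(1+\Lambda)(s-\ell)/\ell$, so that $\mathbb E\omega=0$. The function $\varphi$ is convex, and its tangent at $\ell$ gives $\varphi(s)\ge\mathrm eL(1+\omega)$. By (b),

$$nz_{LP}=\mathbb Ew(T)\ge(1-\varepsilon')L\,\big(\mathbb P(T\text{ good})-\mathbb E[\omega^+;\,T\text{ not good}]\big).$$

A tree that is not good and has $\omega>0$ either weighs more than $B$ or is poor. By (12), trees of the first kind contribute at most $(1+\Lambda)(\delta\Lambda^{-2}+\Lambda^{-4})=o(1)$ to the last expectation.

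For trees of the second kind, (a) and (c) give $w(T)\ge\mathrm e^{-2}L\,\mathrm e^{\Lambda(s-\ell)/s}\ge\mathrm e^{-2}L\,\mathrm e^{\omega/2}$. Hence $\mathbb E[(\omega^+)^2;\,T\text{ poor}]=O(1)$, and their contribution is $o(1)$ by the Cauchy–Schwarz inequality. Letting $\varepsilon\to0$ completes the proof. □

## 5 Instances with many clusters

We now describe fractional points that satisfy all the cuts of Section 2.2, and show that cheap ones exist.

### 5.1 A family of fractional solutions

The *shrunk graph* of an edge set is the multigraph obtained by contracting each cluster.

**Definition 2.** Let $R\ge3$ and $2\le r<m$. An *$(R,r)$-bundle* consists of the following parts, whose edges together have a shrunk graph with no cycle of length at most $r$.

1. A *trunk*, which is a subtree of $G$ with at most one vertex per cluster. The clusters it misses are *free*.
2. *Branches*, which are subtrees rooted on the trunk, with their other vertices in distinct free clusters. Branches are disjoint outside the trunk, and each free cluster $V_k$ meets $a_k\le R-1$ of them.
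3. For each free cluster $V_k$, three *twigs*, which are edges joining three further vertices of $V_k$ to the trunk.

The *point* of the bundle has value 1 on the vertices and edges of the trunk. It has value $1/R$ on the edges and non-root vertices of the branches, and value $(1-a_k/R)/3$ on each twig of $V_k$ and on its end in $V_k$. All other coordinates are zero.

**Lemma 5.** *The point of an $(R,r)$-bundle satisfies all the constraints defining $z_r$.*

**Proof.** Three facts are used repeatedly. Each support edge has $x_{uv}=\min(y_u,y_v)$. Edges outside the trunk have value at most $1/3$. At most one support edge joins any two clusters.

1. *Constraints (1)–(3).* Regard twigs as one-edge branches. Equations (1) and (2) are immediate. Within a set $S$, a branch has no more edges than non-root vertices. If $S$ meets the trunk, the trunk supplies the term $-1$ in (3). Otherwise $S$ contains a free cluster. Each branch meeting that cluster has fewer edges than vertices in $S$, and the values of these branches sum to 1.

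2. *Hammock inequalities.* If $x_{uv}=0$, then (5) follows from (3) for $Z\cup Z'$. If $uv$ is a trunk edge, then $y(Z)=0$ and (5) is an equality. Otherwise $Z$ contains no trunk vertex, and the last term of (5) involves at most $2q$ support edges. The left-hand side is then at most $(q-1)/3+4/3+2q/3=q+1$.

3. *Odd Cycle and Odd Hole inequalities.* The left-hand side has $q$ terms in cyclic order, each equal to zero or to the value of one support edge. Consecutive terms sum to at most 1 because their edges are in conflict. If some term is zero, pair up the others. If none is, no term is a trunk edge, and the sum is at most $q/3\le(q-1)/2$.

4. *Odd Clique-Matching inequalities.* The support edges involved form a matching $F$ of $G$. A trunk edge of $F$ contributes 1, and no other edge of $F$ meets its two clusters. We may therefore discard it and remove these clusters from $U$. Define the *deficit* of a remaining cluster as 1 minus the value of the edges of $F$ meeting it. The deficit is at least the $y$-value of its uncovered vertices. We must show that the deficits sum to at least 1.

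   4.1. If at least two clusters of $U$ meet the trunk, each has deficit at least $2/3$.

   4.2. If none does, $F$ has no twig and each cluster meets at most $\min(R,|U|)-1$ edges of $F$. Each deficit is then at least $1/|U|$.

   4.3. Suppose exactly one does. If its trunk vertex is uncovered, its deficit is 1. Otherwise it is covered by an edge $e$ leading to a free cluster $V_k$, and its deficit is $1-x_e$. The twigs of $V_k$ other than $e$ are not in $F$, so $V_k$ has deficit at least $x_e$.

5. *Local inequalities.* On at most $r$ clusters, the shrunk support is a forest. Select one vertex in each of these clusters with law $y$. The selections can be coupled along the forest so that both ends of each support edge $uv$ are selected with probability $\min(y_u,y_v)$. The support edges with both ends selected form a forest, which extends to a feasible solution using edges at a vertex of an outside cluster. On the given clusters, the point thus agrees with an average of feasible solutions. □

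### 5.2 Construction of a cheap bundle

**Lemma 6.** *For $0<\varepsilon<1/10$ and $r\ge2$, there are constants $R,\rho_0,m_0$ and $b>0$ with the following property. If $\rho\ge\rho_0$ and $m\ge m_0$, then with probability at least $1-\mathrm e^{-bm}$ there is an $(R,r)$-bundle whose trunk has at least $\varepsilon^2m$ vertices and whose point has $cx\le(1/4+70\varepsilon)/\rho$.*

**Proof.** Put $\lambda=1/4+\varepsilon$, $\delta=\varepsilon^4$ and $R=\lceil128/\delta^3\rceil$. Truncate the PWIT to depth $\Delta$ and to the $\Delta$ lightest children of each node, and let $M$ be the resulting number of nodes. By Lemma 3.2, we can fix $\Delta$ so that, with probability at least $1/2$, a best rooted subtree has gain at least $4R/\varepsilon^2$. It then has at least that many edges. We take $\rho$ and $m$ large compared with these constants.

By a coupling, we may assume that $w_e\le\min(w_e^1,w_e^2,w_e^3)$, where the $w_e^i$ are independent exponentials of rates $\varepsilon/n$, $(1-2\varepsilon)/n$ and $\varepsilon/n$. Step $i$ below uses $w^i$.

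To *draw* an edge is to take the lightest of a set of candidates. Consider successive draws from decreasing candidate sets of sizes $N_1,N_2,\dots$, which exclude earlier draws and initially consist of unexamined edges of rate $\alpha$. By lack of memory, the $j$th draw weighs $\sum_{i\le j}\sigma_i/(\alpha N_i)$, where the $\sigma_i$ are independent standard exponentials. These may be sampled in advance. Given them, each draw is uniform among its candidates.

*Step 1 (Trunk).* Grow a path with $p=\lceil\varepsilon^2m\rceil$ vertices, each time drawing an edge from the last vertex to the unvisited clusters. There are always at least $n/2$ candidates. Except with probability $\mathrm e^{-\Omega(m)}$, the path weighs at most $4p/\varepsilon\le8\varepsilon m$. Let $m'=m-p$.

*Step 2 (Branches).* A cluster is *full* once it meets $R-1$ branches. From each trunk vertex in turn, grow a complete $\Delta$-ary search tree of depth $\Delta$, drawing the children of each node successively. A vertex is eligible as a child if:

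- it has not been drawn before in this step;
- its cluster is free and not full;
- its cluster is at distance more than $r$ from every cluster of the current search tree, in the shrunk graph of the trunk and the earlier branches.

Abort if at least $q=\lceil\delta m'/8\rceil$ clusters become full.

At most $Mm$ vertices are ever drawn. The shrunk graph has bounded degrees, so the third condition excludes a bounded number of clusters. Hence at least $(1-\delta/4)m'\rho\ge(1-\varepsilon)n$ vertices are always eligible.

The edge to the $j$th child therefore weighs at most $(\sigma_1+\dots+\sigma_j)/(1-3\varepsilon)$. The numerators form independent truncated PWITs. Keep as a branch a rooted subtree of maximum gain for these PWIT weights. This gain is nonnegative. Any new cycle of the shrunk graph contains a path of old edges between two clusters of the branch, so its length exceeds $r$.

Stop as soon as the branches have more than $(1-\delta)Rm'-M$ edges in total. They then have at most $(1-\delta)Rm'$ edges, and contribute at most $\lambda m/(1-3\varepsilon)\le(1/4+3\varepsilon)m$ to $wx$. This step can fail in two ways.

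1. The trunk vertices may run out. Except with probability $\mathrm e^{-\Omega(m)}$, at least $p/4$ of the $p$ PWITs yield $4R/\varepsilon^2$ edges or more, and this suffices to reach the target.
2. The step may abort. Condition on the $\sigma_i$, which determine the draws that are kept, and fix $q$ clusters. The number of kept draws landing in them is dominated by a binomial variable of mean at most
$$\frac{(1-\delta)Rq}{1-\delta/4}\le(1-3\delta/4)Rq.$$
Filling them requires $(R-1)q\ge(1-\delta/4)Rq$ draws. By Chernoff's bound, this has probability at most $\exp(-\delta^2Rq/8)\le\mathrm e^{-m}$. There are at most $2^m$ choices of the clusters.

*Step 3 (Twigs).* For each free cluster $V_k$ in turn, draw three twigs successively. The end in $V_k$ must not yet belong to the bundle. The trunk end must carry fewer than $12/\varepsilon^2$ twigs, and be at distance more than $r$ from $V_k$ in the current shrunk graph.

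At most $p/4+O(1)$ trunk vertices are excluded, so there are at least $(\rho/2)(p/2)\ge\varepsilon^2n/4$ candidates. Each twig of $V_k$ thus weighs at most $4\varepsilon^{-3}\Sigma_k$, where the $\Sigma_k$ are independent sums of three standard exponentials.

The numbers $\mu_k=1-a_k/R\in[0,1]$ sum to at most $2\delta m$. Hence

$$\mathbb E\exp\Big(\tfrac12\sum_k\mu_k\Sigma_k\Big)=\prod_k(1-\mu_k/2)^{-3}\le\mathrm e^{6\delta m}.$$

Except with probability $\mathrm e^{-\delta m}$, we have $\sum_k\mu_k\Sigma_k\le14\delta m$, and the twigs contribute at most $56\varepsilon m$. Altogether $wx\le(1/4+67\varepsilon)m$. □

### 5.3 Value of the relaxations

We can now determine the bound when clusters are numerous.

**Proposition 3 (Integrality gap).** *Fix $r\ge2$ and let $\rho\to\infty$.*

1. *If $m\ge\alpha\ln\rho$ for a constant $\alpha>0$, then whp $z_r/z^*\le\mathrm e^{1+1/\alpha}/4+o(1)$. This constant is below 1 when $\alpha>1/(\ln4-1)\approx2.589$.*
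2. *If $m/\ln\rho\to\infty$, then $\rho z_{LP}\to1/4$ and $\rho z_r\to1/4$ in probability, and whp*
$$\frac1{4\zeta(3)}-o(1)\le\frac{z_{LP}}{z^*}\le\frac{z_r}{z^*}\le\frac{\mathrm e}4+o(1).$$

**Proof.** In both cases, Lemmas 5 and 6 give $\rho z_r\le1/4+o(1)$ whp. Lemma 1.2 gives $(1-o(1))\rho^{-1/\ell}/\mathrm e\le\rho z^*\le\zeta(3)+o(1)$ whp. It only remains to bound $z_{LP}$ from below in part 2.

Fix $\lambda<1/4$ and take $D$ from Lemma 4 with $\lambda_0=\lambda$. Let $T$ be the tree of Lemma 2 for an optimal $(x,y)$. Delete the edges of $T$ lying over $D$, whose expected number is $x(D)\le|D|$. Each deleted edge has gain at most $\lambda$, and each remaining piece has gain at most $\frac12\ln n$. Averaging over $T$ gives

$$\lambda(m-1)-nz_{LP}\le(1+|D|)\ln n.$$

Since $\mathbb E|D|=O(1)$ and $\ln n=o(m)$, whp $\rho z_{LP}\ge\lambda-o(1)$. □

### 5.4 Stable set relaxation

Three of the four families in Section 2.2 are valid for the stable set polytope of $G_C$, and they leave the limit $1/4$ unchanged. The polytope as a whole does better, even without constraints (3).

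**Proposition 4 (Stable set bound).** *If $\rho\to\infty$ and $m/\ln\rho\to\infty$, then whp $\rho z_C\ge1/\mathrm e-o(1)$.*

**Proof.** Let $\mu=(\ln\rho)/\mathrm e$ and fix a small $\varepsilon>0$. We show that whp every conflict-free edge set $F$ satisfies

$$w(F)\ge(1-\varepsilon')m/\mathrm e+\mu(|F|-m),\tag{13}$$

where $\varepsilon'$ tends to zero with $\varepsilon$. Averaging (13) and using (2) then gives $nz_C\ge(1-\varepsilon')m/\mathrm e-\mu$. This suffices because $\mu=o(m)$.

The right-hand side of (13) is negative if $|F|<(1-\varepsilon)m$, so assume otherwise. View $F$ as a graph on $m$ vertices, one per cluster. Let $j$ be the sum of $(|E(H)|-|V(H)|)^+$ over its components $H$. Then $|F|-m\le j$. Two cases arise.

1. Suppose $j\ge\varepsilon m$. Then $F$ contains a subgraph with $v\le m$ vertices and $s=v+j$ edges. The expected number of such subgraphs of $G$ with weight at most $2\mu j$ is at most
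$$\binom nv\binom{v^2}s\frac{(2\mu j/n)^s}{s!}\le\mathrm e^v(2\mathrm e^2\mu)^s(v/n)^j\le\Big(\frac{(2\mathrm e^3\mu)^{1+1/\varepsilon}}\rho\Big)^j.$$
The sum over $v$ and $j$ tends to zero. So whp $w(F)>2\mu j\ge\mu\varepsilon m+\mu(|F|-m)$, which implies (13).

2. Suppose $j<\varepsilon m$. Deleting $j$ suitable edges leaves $s\in[(1-2\varepsilon)m,m]$ edges that can be oriented with all outdegrees at most one. For given $s$ and $j$, the number of sets $F$ is thus at most
$$\rho^m\binom ms m^s\binom{m^2}j\le\rho^mm^{|F|}\mathrm e^{\varepsilon''m},$$
where $\varepsilon''$ tends to zero with $\varepsilon$. Since $\mathbb E\exp(-\mathrm e\,w(F))\le(\mathrm en)^{-|F|}$, each violates (13) with probability at most $\mathrm e^{(1-\varepsilon')m}\rho^{|F|-m}(\mathrm en)^{-|F|}$. For $\varepsilon'=2\varepsilon+\varepsilon''$, the product of these two bounds is at most $\mathrm e^{-\varepsilon m}$. There are at most $m^2$ pairs $(s,j)$. □

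## 6 Branch-and-cut algorithm

Consider any algorithm of the following kind, which includes that of [7].

- It bounds each subproblem by means of (1)–(3), the branching constraints, and any of the inequalities defining $z_r$.
- It discards a subproblem only if the linear program is infeasible, or has value at least the cost of a known feasible solution.
- It branches by splitting a cluster into parts $V_k^1,V_k^2$ and imposing $y(V_k^1)=0$ or $y(V_k^1)=1$, so that both children retain a vertex of the cluster.

Heuristics, separation procedures, node selection and the choice of splits are arbitrary.

**Proposition 5 (Size of the search tree).** *For each $r\ge2$ there is $\rho_0$ such that, for every fixed $\rho\ge\rho_0$, there is $\beta>0$ with the following property. As $m\to\infty$, whp every such algorithm generates at least $2^{\beta m}$ nodes.*

**Proof.** Use Lemma 6 with $\varepsilon=10^{-3}$, and let $\beta<1/2$. Let $Q$ be a set of at most $\beta m$ vertices in distinct clusters, and delete these clusters. Except with probability $\mathrm e^{-bm/2}$, the remaining graph has a bundle of cost at most $0.32/\rho$ whose trunk has at least $\varepsilon^2m/2$ vertices.

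Join each vertex of $Q$ to this trunk by its cheapest edge. Given the bundle, the added costs are independent and dominated by exponentials of mean $2/(\varepsilon^2m)$. Their sum exceeds $0.02/\rho$ with probability at most $2^{\beta m}\exp(-\varepsilon^2m/(200\rho))$. No cycle is created in the shrunk graph, so we obtain a bundle of $G$ whose trunk contains $Q$.

There are at most $(\mathrm e\rho/\beta)^{\beta m}$ sets $Q$. Hence, for $\beta$ small enough, whp every $Q$ lies in the trunk of a bundle of cost at most $0.34/\rho$. By Lemma 1.2, whp $z^*>0.36/\rho$.

At a node of depth at most $\beta m$, branching has affected at most $\beta m$ clusters. Form $Q$ by taking a vertex still allowed in each of them. By Lemma 5, the point of the corresponding bundle is feasible at this node, and it costs less than $z^*$. No such node can be discarded, so the search tree contains a complete binary tree of depth $\lfloor\beta m\rfloor+1$. □

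## 7 Conclusion

For uniform random costs and equal clusters of growing size $\rho$, the cluster subpacking bound is asymptotically exact when $m=o(\ln\rho)$. When $m/\ln\rho\to\infty$, it is asymptotic to $1/(4\rho)$ and misses at least 32% of the optimum. Neither the four families of [7] nor inequalities on a bounded number of clusters change this limit, whereas the full stable set polytope of the conflict graph does. This points to other conflict inequalities involving many clusters as the place to look for stronger cuts.

Three questions remain open. We have not determined the limit of $\rho z^*$ when $m/\ln\rho\to\infty$, which lies between $1/\mathrm e$ and $\zeta(3)$ if it exists. The case $m\sim\alpha\ln\rho$ with $0<\alpha\le1/(\ln4-1)$ is undecided. Finally, our constant $\rho_0$ is very large, and we do not know the smallest fixed cluster size for which a gap appears.
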